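# How Short Can the Prediction Window Be? Exact Thresholds for MPC in LTV Systems

Claude

*Autonomous unpublished manuscript*

## 1. Online Control: Formulation

The state of a *linear time-varying* (*LTV*) system evolves in $\mathbb R^n$ by

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad 0\le t<T,$$

and the controller pays $\sum_{t=1}^T\big(f_t(x_t)+c_t(u_{t-1})\big)$. Write $\vartheta_t=(A_t,B_t,w_t,f_{t+1},c_{t+1})$.

A controller with *window* $k\ge1$ chooses $u_t$ from $T$, $x_0$ and $\vartheta_0,\dots,\vartheta_{t+k-1}$. It may be nonlinear and randomized. The system is promised to be uniformly controllable over any $d$ consecutive steps.

## 2. Predictive Control: Earlier Work and the Question

- Long windows are well understood.
  - For time-invariant dynamics, regret decays exponentially in $k$ [3, 4, 5].
  - For LTV systems, Lin et al. [1] prove that model predictive control (MPC) is $(1+O(\lambda^k))$-competitive once $k\ge d$ is sufficiently large. Extensions and related bounds appear in [2, 6].
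- Less is known about short windows.
  - A window over which the system is controllable suffices for stability [7, 8]. Qu et al. [8] also show that some prediction is necessary.
  - For finitely many known modes, matrix inequalities characterize linear controllers with a given look-ahead [9, 10].
  - Unpredictable random gains can prevent stabilization [11]. The effect of look-ahead in such a model is left to future work in [12].

To our knowledge, all earlier guarantees for the full class of [1] let the controller see a controllable stretch of the future at every step. **What is the shortest window with which any controller is competitive, and does MPC need more?**

The shortest window $k^*$ can be far below $d$. Suppose that $\|A_t\|\le a$ and that the $d$-step controllability Gramians have spectrum in $[\sigma^2,\kappa\sigma^2]$. We show that MPC is competitive with the window

$$k_0(\kappa):=\max\left\{1,\ d+1-\left\lceil\max\Big\{\frac dn,\ \frac1{\kappa(a^2-1)}\Big\}\right\rceil\right\}.\tag{1}$$

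- For $n\ge d$ this is exact: $k^*=k_0(\kappa)$. In every dimension, $k_0(\kappa-1)\le k^*\le k_0(\kappa)$ if $\kappa\ge2$.
- For $n\ge d$ we also find the exact threshold with no upper bound on the Gramian, which is the setting of [1].
- For $n\ge d$, the optimal competitive ratio diverges as the inverse square of the distance to the threshold. MPC attains this order.
- On *every* subclass of systems, MPC with suitable quadratic terminal costs is competitive whenever any controller with the same window is.

## 3. Preliminaries

### Performance Metrics

The *ratio at horizon $T$* of a controller on a class of systems is the least $R$ such that $\mathbb E\,\mathrm{cost}\le R\cdot\mathrm{OPT}$ on all instances of that horizon. Here OPT is the offline optimum, and the instance is fixed before the random bits are drawn. The *competitive ratio* is the supremum over $T$. The controller is *competitive* if this is finite.

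A controller is *input-to-state stable* (ISS) if $\|x_t\|\le C\lambda^t\|x_0\|+C\max_\tau\|w_\tau\|$, with $C$ and $\lambda<1$ uniform over the class.

### Assumptions on Costs and Dynamics

**Assumption 1.** All $f_t,c_t$ are $\mu$-strongly convex, $\ell$-smooth, non-negative, and zero at the origin.

Let $\Phi(s,t)=A_{s-1}\cdots A_t$, with $\Phi(t,t)=I$, and let $M(t,p)=[\Phi(t+p,t+1)B_t,\dots,B_{t+p-1}]$. Define

$$\Gamma_s^j:=\Phi(s,s-j+1)B_{s-j}B_{s-j}^\top\Phi(s,s-j+1)^\top,\qquad G_s^p:=\sum_{j=1}^p\Gamma_s^j .$$

Then $G_s^p=M(s-p,p)M(s-p,p)^\top$ is the Gramian of the $p$ steps before time $s$, and

$$A_s\Gamma_s^jA_s^\top=\Gamma_{s+1}^{j+1}.\tag{2}$$

Fix $n$, $d$, $a>1$ and $0<\sigma\le b$. Put $\kappa=b^2/\sigma^2$.

**Assumption 2.** $\|A_t\|\le a$ and $\|B_t\|\le b$ for all $t$, and $G_s^d\succeq\sigma^2I$ for $d\le s\le T$.

We consider two classes, each allowing any horizon and any number of inputs.

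- $\mathcal S$ consists of all systems satisfying Assumption 2.
- $\mathcal S^\circ\subset\mathcal S$ also requires $G_s^d\preceq b^2I$. This is a two-sided Gramian bound in the manner of Kalman [13].

In [1], the costs are also twice differentiable, $\|B_t^\dagger\|$ is bounded, and $d$ is the least length with nonsingular Gramians. Our upper bounds need none of these conditions. Section 8 explains how the lower bounds meet them.

### The Optimization Problem

At each time $t<T-k$, $\mathsf{MPC}_k$ solves

$$\min\ \sum_{\tau=1}^k\big(f_{t+\tau}(y_\tau)+c_{t+\tau}(v_{\tau-1})\big)+F_{t+k}(y_k)\tag{3}$$

subject to $y_0=x_t$ and $y_{\tau+1}=A_{t+\tau}y_\tau+B_{t+\tau}v_\tau+w_{t+\tau}$, and applies $v_0$. Once the end of the horizon is visible, it finishes optimally. This is the algorithm of [1], except that the terminal cost $F_s$ may depend on the matrices already seen.

### The Size of the Offline Optimum

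Replacing $w_0$ by $w_0+A_0x_0$, we assume $x_0=0$. Let $\|w\|^2=\sum_t\|w_t\|^2$. Then

$$c_0\|w\|^2\le\mathrm{OPT}\le C_0\|w\|^2,\tag{4}$$

with positive constants depending only on $a,b,d,\sigma,\mu,\ell$.

The left inequality follows from $w_t=x_{t+1}-A_tx_t-B_tu_t$ and strong convexity. For the right one, cancel each $w_t$ by the inputs $-M(t+1,d)^\dagger\Phi(t+d+1,t+1)w_t$, or leave it alone if fewer than $d$ steps remain. Each response has size $O(\|w_t\|)$ and lasts at most $d+1$ steps. Adding the responses gives the bound.

## 4. Structure of the Argument

1. A matrix inequality that uses only revealed data, which we call a *certificate*, makes MPC competitive (Section 5).
2. Certificates come from slow growth, from low dimension, or from any competitive controller (Section 7).
3. Beyond the threshold, the sign of every useful input can be hidden until that input has been chosen (Section 8).

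## 5. Assuming a Certificate …

**Definition.** An *$(\eta,\gamma)$-certificate* for a class $\mathcal C\subset\mathcal S$ and a window $k$, with $\eta,\gamma>0$, assigns symmetric matrices $H_k,\dots,H_T$ to each system in $\mathcal C$. Each $H_s$ must be determined by $T$ and $(A_j,B_j)_{j<s}$. We require $\eta I\preceq H_s\preceq I$ and

$$A_sH_sA_s^\top+\eta I\preceq H_{s+1}+\gamma G_{s+1}^k\qquad(k\le s<T).\tag{5}$$

Inequalities of this kind, with one-step input matrices, underlie [8, 9, 10]. Here the input matrix of the whole window appears, and its Gramian may be singular.

### What Happens at the End of the Window?

**Lemma 1 (terminal contraction).** Let $\theta=\eta/(3a^2)$ and $k\le s<T$. For all $y,w$ there is $v$ such that $y'=A_sy+w+M(s+1-k,k)v$ satisfies

$$y'^\top H_{s+1}^{-1}y'+\frac{\|v\|^2}{\gamma}\le(1-\theta)\,y^\top H_s^{-1}y+\frac2\eta\|w\|^2 .$$

*Proof.* Put $Q=H_{s+1}+\gamma G_{s+1}^k$, $q=Q^{-1}(A_sy+w)$ and $v=-\gamma M(s+1-k,k)^\top q$. Then $y'=H_{s+1}q$, and the left side equals

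$$q^\top Qq=2q^\top(A_sy+w)-q^\top Qq.$$

Let $e=\eta/(2a^2)\le\frac12$. By (5) and $A_sH_sA_s^\top\preceq a^2I$, we have $Q\succeq(1+e)A_sH_sA_s^\top+\frac\eta2I$. With $p=A_s^\top q$, the left side is therefore at most

$$\big(2p^\top y-(1+e)p^\top H_sp\big)+\big(2q^\top w-\tfrac\eta2\|q\|^2\big)\le\frac{y^\top H_s^{-1}y}{1+e}+\frac2\eta\|w\|^2 .$$

Finally, $(1+e)^{-1}\le1-2e/3=1-\theta$. ∎

### Why Is MPC Then Competitive?

**Lemma 2.** Suppose $\mathcal C$ has an $(\eta,\gamma)$-certificate. For a suitable $K$, $\mathsf{MPC}_k$ with $F_s(y)=K\,y^\top H_s^{-1}y$ is ISS on $\mathcal C$ and has competitive ratio at most $C(\eta^{-2}+\gamma\eta^{-1})$. Here $C$ depends only on $a,b,k,\mu,\ell$.

The classical stability proof [14] appends one input to the previous plan. Lemma 1 changes the whole plan, which creates a first-order cost. We pay for it with the improvement that strong convexity guarantees upon re-optimization.

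*Proof.* If $T\le k$, MPC is optimal. Otherwise let $z_t$ solve (3) for $0\le t\le T-k$, written in blocks $z^{(\tau)}=(v_{\tau-1},y_\tau)$. Let $J_t$ be the stage-cost part of (3). Let $e_t$ be the last state of $z_t$, and put $E_t=e_t^\top H_{t+k}^{-1}e_t\ge\|e_t\|^2$.

Let $z^+$ be $z$ with its first block deleted and a zero block appended. The quadratic form $N(z)=\sum_{\tau=1}^k4^{\tau-k}\|z^{(\tau)}\|^2$ satisfies

$$4^{-k}\|z\|^2\le N(z)\le\|z\|^2,\qquad N(z^+)\le\tfrac14N(z).$$

Our potential is

$$\Psi_t=J_t(z_t)+KE_t+\tfrac\mu8N(z_t).$$

*A feasible plan.* Fix $t<T-k$. Apply Lemma 1 with $s=t+k$, $y=e_t$ and $w=w_{t+k}$ to obtain $v$ and $y'$. Let $r$ be the trajectory on the next window that starts at zero, uses the inputs $v$, and has the single disturbance $A_{t+k}e_t+w$ in its last step. Then $z_t^++r$ is feasible at time $t+1$ and ends at $y'$. Also

$$\|r\|^2\le C_1(\|v\|^2+E_t+\|w\|^2)$$

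for some $C_1=C_1(a,b,k)\ge1$.

*The drift.* Put $q=z_{t+1}-z_t^+-r$. We have $J_{t+1}(z_t^+)\le J_t(z_t)$ and $\|\nabla J_{t+1}(z_t^+)\|\le\ell\|z_t\|$. Strong convexity at the minimizer $z_{t+1}$, followed by smoothness, gives

$$J_{t+1}(z_{t+1})+KE_{t+1}+\tfrac\mu2\|q\|^2\le J_t(z_t)+\ell\|z_t\|\|r\|+\tfrac\ell2\|r\|^2+Ky'^\top H_{t+k+1}^{-1}y'.$$

We also have

$$\tfrac\mu8N(z_{t+1})\le\tfrac\mu{16}N(z_t)+\tfrac\mu2\|q\|^2+\tfrac\mu2\|r\|^2,\qquad \ell\|z_t\|\|r\|\le\tfrac\mu{32}N(z_t)+\tfrac{8\cdot4^k\ell^2}{\mu}\|r\|^2 .$$

Set $C_2=C_1\big(8\cdot4^k\ell^2/\mu+(\ell+\mu)/2\big)$ and $K=C_2\max\{\gamma,2/\theta\}$. Combine the three inequalities with Lemma 1. The terms in $q$ cancel, and the coefficient of $\|v\|^2$ is $C_2-K/\gamma\le0$. Hence

$$\Psi_{t+1}\le\Psi_t-\tfrac\mu{32}N(z_t)-\tfrac{K\theta}2E_t+\tfrac{3K}\eta\|w_{t+k}\|^2.\tag{6}$$

*Conclusion.* Comparison with the zero-input plan gives $\Psi_0=O(K/\eta)\sum_{t<k}\|w_t\|^2$. MPC pays at most $J_t(z_t)\le\frac\ell24^kN(z_t)$ at each $t<T-k$, and at most $\Psi_{T-k}$ afterwards. Summing (6) bounds its cost by $O(K/\eta)\|w\|^2$. The ratio now follows from (4).

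Since $\Psi_t\le(\frac\ell24^k+\frac\mu8)N(z_t)+KE_t$, inequality (6) also gives

$$\Psi_{t+1}\le(1-\nu)\Psi_t+\tfrac{3K}\eta\|w_{t+k}\|^2$$

for a uniform $\nu>0$. We have $\|x_{t+1}\|^2\le2\Psi_t/\mu$, and each of the last $k$ states has squared norm at most $2\Psi_{T-k}/\mu$. The original initial state enters only through $\Psi_0$. This proves ISS. ∎

## 6. Assembling the Main Theorem

For $k\ge d$, the choice $H_s=I$ is a certificate with $\eta=1$ and $\gamma=(a^2+1)/\sigma^2$. For $1\le k<d$, define the *shortfall* $g=d-k$ and

$$\Delta=\begin{cases}\kappa(a^2-1)\,g&\text{for }\mathcal S^\circ,\\[4pt] \kappa(a^2-1)\displaystyle\sum_{j=k}^{d-1}(d-j)\,a^{2j-2}&\text{for }\mathcal S.\end{cases}$$

In both cases $\Delta\ge g(a^2-1)$.

**Theorem 3 (Main Theorem).** Let $1\le k<d$. The following hold on each of $\mathcal S$ and $\mathcal S^\circ$.

1. If $\Delta<1$, then $\mathsf{MPC}_k$ with explicit quadratic terminal costs is ISS and has competitive ratio at most $C(1-\Delta)^{-2}$.
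2. If $ng<d$, then $\mathsf{MPC}_k$ with suitable terminal costs proportional to $\|y\|^2$ is ISS and competitive, whatever the value of $\Delta$.
3. Let $n\ge d$ (for $\mathcal S^\circ$, $n>k$ suffices), and consider any controller with window $k$.
   - If $\frac{15}{16}\le\Delta<1$, its competitive ratio is at least $c(1-\Delta)^{-2}$.
   - If $\Delta=1$, its ratio at horizon $T$ is $\Omega(T)$.
   - If $\Delta>1$, its ratio at horizon $T$ is $e^{\Omega(T)}$.
4. If $ng\ge d$, $\kappa\ge2$ and $(\kappa-1)(a^2-1)g\ge1$, then every controller with window $k$ has ratio $e^{\Omega(T)}$ at horizon $T$.

The constants $C,c>0$ depend only on $d,b,\sigma,\mu,\ell$. The lower bounds hold even if all costs and disturbances are announced in advance.

**Theorem 4 (MPC needs no extra predictions).** Let $\mathcal C$ be any subset of $\mathcal S$, and let $k\ge1$. The following are equivalent.

1. Some controller with window $k$, possibly designed for $\mathcal C$, is competitive on $\mathcal C$ when every $f_t$ and $c_t$ is $\frac\mu2\|\cdot\|^2$.
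2. $\mathcal C$ has a certificate for the window $k$.
3. With suitable quadratic terminal costs, $\mathsf{MPC}_k$ is ISS and competitive on $\mathcal C$ for all costs satisfying Assumption 1.

*Proof of both theorems.* Parts 1 and 2 of Theorem 3 follow from Lemma 2 and Lemmas 5 and 6 below. Parts 3 and 4 are proved in Section 8. When $\Delta<1$ we have $a^2<2$, so $C$ and $c$ can be chosen independently of $a$.

In Theorem 4, Lemma 7 gives $1\Rightarrow2$, Lemma 2 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. ∎

On $\mathcal S^\circ$, parts 1 and 2 cover exactly the shortfalls $g<\max\{d/n,\,1/(\kappa(a^2-1))\}$. This gives (1), and parts 3 and 4 give the lower bounds stated after it. In particular, on both classes,

$$k^*=d+1-\lceil d/n\rceil\qquad\text{whenever }\kappa\ge2\text{ and }(\kappa-1)(a^2-1)\ge n/d.$$

In this range, planar systems need exactly $\lfloor d/2\rfloor+1$ predictions.

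Part 1 can apply even when no visible window is ever controllable. An example is $n=d$, $A_t=aI$ with $a$ near $1$, and a single input that cycles through the coordinates. There the terminal constraint $y_k=0$ used in [1] is generally infeasible.

## 7. How to Build a Certificate?

### Step 1: From Slow Growth

We subtract a weighted sum of past Gramians from a multiple of the identity. This is a matrix version of the double-integral device used to make Lyapunov functions strict under persistent excitation [15].

**Lemma 5.** If $\delta:=1-\Delta>0$, the class has a certificate with $\eta\ge c\,\delta$ and $\gamma\le d/\sigma^2$, where $c=c(d,b,\sigma)>0$.

*Proof.* Let $\Lambda=\Delta\sigma^2/(a^2-1)$. For $s\ge d$, define

$$S_s=\sum_{j=k}^{d-1}(d-j)\Gamma_s^j,\qquad P_s=\Lambda I-S_s .$$

Then $0\preceq P_s\preceq\Lambda I$. On $\mathcal S$ this follows from $\|\Gamma_s^j\|\le b^2a^{2j-2}$. On $\mathcal S^\circ$ it follows from $S_s\preceq gG_s^d\preceq gb^2I$.

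By (2),

$$A_sS_sA_s^\top-S_{s+1}=\sum_{j=k+1}^d\Gamma_{s+1}^j-g\Gamma_{s+1}^k\succeq\sigma^2I-(g+1)G_{s+1}^k .$$

Since $\Lambda A_sA_s^\top\preceq(\Lambda+\Delta\sigma^2)I$, we obtain

$$A_sP_sA_s^\top+\delta\sigma^2I\preceq P_{s+1}+(g+1)G_{s+1}^k\qquad(s\ge d).\tag{7}$$

It remains to treat the first steps and make the matrices positive definite. Put $P_s=0$ for $s<d$, and let

$$\epsilon_s=\delta\sigma^2(2a^2)^{\min\{s,d\}-d-1},\qquad\tilde H_s=P_s+\epsilon_sI .$$

For $s<d$ we have $a^2\epsilon_s=\epsilon_{s+1}/2$. For $s\ge d$ we have $a^2\epsilon_s=\delta\sigma^2/2$ and can use (7). In both cases,

$$A_s\tilde H_sA_s^\top+\epsilon_kI\preceq\tilde H_{s+1}+(g+1)G_{s+1}^k.$$

Thus $H_s=\tilde H_s/(\Lambda+\sigma^2)$ is a certificate, with $\eta=\epsilon_k/(\Lambda+\sigma^2)$ and $\gamma=(g+1)/(\Lambda+\sigma^2)$. The stated bounds follow because $a^2<2$. ∎

### Step 2: From Low Dimension

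In low dimension, controllability over long windows forces some short windows to be controllable.

**Lemma 6.** If $ng<d$, then $\mathcal S$ has a certificate consisting of multiples of $I$.

*Proof.* Consider $3d$ consecutive steps, relabelled $0,\dots,3d-1$. We claim that $G_s^k\succ0$ for some $s\in(d,3d]$.

Since $G_{2d}^d\succ0$, there is $\tau\in[d,2d)$ with $B_\tau\ne0$. Put $s_i=\tau+1+ig$ for $0\le i<n$. The hypothesis says that $(n-1)g<k$. Hence $d<s_i\le3d$, and every window $[s_i-k,s_i)$ contains $\tau$.

Suppose each $G_{s_i}^k$ has a null vector $p_i\neq0$. Put $q_i=\Phi(s_i,\tau+1)^\top p_i$, and put $L_j=B_j^\top\Phi(\tau+1,j+1)^\top$ for $j\le\tau$. Then:

- $L_jq_i=0$ for all $j\in[s_i-k,\tau]$, because $G_{s_i}^kp_i=0$.
- $L_{j_i}q_i\ne0$ for some $j_i\in[s_i-d,s_i-k)$, because $G_{s_i}^d\succ0$.

For $i'<i$ we have $j_i\ge s_i-d\ge s_{i'}-k$, so $L_{j_i}q_{i'}=0$. This triangular pattern shows that $q_0,\dots,q_{n-1}$ are linearly independent. But $B_\tau^\top=L_\tau$ annihilates all of them, so $B_\tau=0$. This contradiction proves the claim.

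The Gramians are continuous functions of $(A_j,B_jB_j^\top)_{j<3d}$, and Assumption 2 defines a compact set of such tuples. So the claim holds with $G_s^k\succeq c_1I$ for some $c_1=c_1(n,d,a,b,\sigma)>0$.

Call a time $s\ge k$ *good* if $G_s^k\succeq c_1I$. Let $\pi(s)$ be the last good time up to $s$, or $k$ if there is none. Then $s-\pi(s)<3d$. Set

$$H_s=(2a^2)^{s-\pi(s)-3d}I,\qquad\eta=(2a^2)^{-3d},\qquad\gamma=(a^2+1)/c_1 .$$

The left side of (5) is at most $(a^2+1)H_s$. If $s+1$ is good, this is at most $\gamma G_{s+1}^k$. Otherwise it is at most $2a^2H_s=H_{s+1}$. ∎

### Step 3: From Any Competitive Controller

**Lemma 7.** Statement 1 of Theorem 4 implies statement 2.

*Proof.* We build $H_s$ from the controller's mean responses to single disturbances.

*Mean responses.* Fix a system in $\mathcal C$, a step $t\in[k,T)$ and a coordinate vector $\mathbf e$. Run the controller with $x_0=0$, $w_t=\mathbf e$ and no other disturbance. Let $\bar x,\bar u$ be the expected states and inputs. By (4) and Jensen's inequality, their sum of squares is uniformly bounded.

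A competitive controller applies zero input almost surely on the undisturbed instance. It cannot distinguish that instance from ours at times $j\le t-k$, so $\bar u_j=0$ at those times.

Remove from the state the effect of the latest $k-1$ inputs:

$$\xi_s=\bar x_s-\sum_{j=s-k+1}^{s-1}\Phi(s,j+1)B_j\bar u_j .$$

Then $\xi_t=0$ and $\xi_{s+1}=A_s\xi_s+D_s\bar u_{s-k+1}+w_s$, where $D_s=\Phi(s+1,s-k+2)B_{s-k+1}$. Note that $D_sD_s^\top=\Gamma_{s+1}^k\preceq G_{s+1}^k$. The input $\bar u_{s-k+1}$ depends on the system only through $T$ and the steps up to $s$.

Collect $\xi_s$ and $\bar u_{s-k+1}$, over the $n$ choices of $\mathbf e$, into matrices $X_{s,t}$ and $U_{s,t}$. They satisfy

$$X_{t+1,t}=I+D_tU_{t,t},\qquad X_{s+1,t}=A_sX_{s,t}+D_sU_{s,t}\quad(s>t).\tag{8}$$

Both $X_{s+1,t}$ and $U_{s,t}$ are determined by $T$ and the steps up to $s$. Moreover, $\sum_{s\ge t}(\|X_{s+1,t}\|^2+\|U_{s,t}\|^2)\le C_3$ for a uniform $C_3$.

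*Exponential decay.* We use a restart argument in the style of Datko [16], modifying the responses by backward induction on $t$. Let $t'\in(t,T)$ be the first step with $\|A_{t'}X_{t',t}\|\le\frac12$. If there is none, change nothing. Otherwise, for $s\ge t'$, replace

$$U_{s,t}\ \text{ by }\ U_{s,t'}A_{t'}X_{t',t},\qquad X_{s+1,t}\ \text{ by }\ X_{s+1,t'}A_{t'}X_{t',t},$$

using the already modified response from $t'$.

This preserves (8). It also preserves the dependence on steps up to $s$, since those steps determine whether $t'\le s$. A stretch without a restart lasts at most $4a^2C_3+1$ steps, and each restart contributes a factor of norm at most $\frac12$. The modified matrices therefore decay exponentially in $s-t$, uniformly over $\mathcal C$.

*The certificate.* For a uniform $h\ge1$, we now have

$$P_s:=\sum_{t=k}^{s-1}X_{s,t}X_{s,t}^\top\preceq hI,\qquad\sum_{t=k}^sU_{s,t}U_{s,t}^\top\preceq hI .$$

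By (8),

$$[A_sX_{s,k},\dots,A_sX_{s,s-1},\,I]=[X_{s+1,k},\dots,X_{s+1,s}]-D_s[U_{s,k},\dots,U_{s,s}].$$

Multiply each side by its transpose and apply Young's inequality:

$$A_sP_sA_s^\top+I\preceq\big(1+\tfrac1{2h}\big)P_{s+1}+(1+2h)h\,G_{s+1}^k\preceq P_{s+1}+\tfrac12I+(1+2h)h\,G_{s+1}^k .$$

Hence $H_s=\big(P_s+I/(4a^2)\big)/(h+1)$ is a certificate, with $\eta=1/(4a^2(h+1))$ and $\gamma=1+2h$. ∎

## 8. How to Defeat a Shorter Window?

### Step 1: Hide a Sign

As in the uncertainty threshold principle [11], we use a gain of random sign. We place it behind a delay of at least $k$ steps.

Fix any costs satisfying Assumption 1. Let $y$ be the first state coordinate, and take $x_0=0$ and $w_t=(\omega_t,0,\dots,0)$.

**Lemma 8.** Suppose a class contains one system for each sign sequence $(\varepsilon_t)_{t<T}$, where $\varepsilon_t$ affects only $A_t$. Suppose also that

$$y_{t+1}=\rho_ty_t+\varepsilon_t\zeta_t+\omega_t,$$

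where $\rho_t$ is deterministic and $\zeta_t$ is a fixed linear function of $u_0,\dots,u_{t-k}$. Let $m_0=0$ and $m_{t+1}=\rho_tm_t+\omega_t$. Then every controller with window $k$ has ratio at horizon $T$ at least

$$\frac{\mu}{2C_0}\cdot\frac{\sum_{t=1}^Tm_t^2}{\sum_{t<T}\omega_t^2}.$$

*Proof.* Assume the ratio $R$ is finite, and draw the signs independently and uniformly. There are finitely many sign sequences, so all states and inputs are square integrable. The inputs $u_0,\dots,u_{t-k}$ are chosen before $A_t$ is revealed. Hence $\mathbb E[\varepsilon_t\zeta_t]=0$ and $\mathbb Ey_t=m_t$. By (4),

$$\tfrac\mu2\sum_tm_t^2\le\mathbb E\,\mathrm{cost}\le RC_0\sum_t\omega_t^2.\qquad∎$$

Either construction below can be padded to a larger dimension by adding coordinates $x^+=bu$, each with its own input. Both satisfy $\|B_t^\dagger\|\le1/b$. To make $d$ the exact controllability index, as in [1], add one further coordinate that is reset to $bu$ by its own input every $d$ steps and is held otherwise.

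### Step 2: A Delay Line

*Proof of Theorem 3, part 3.* Take $(L,\alpha)=(k,1)$ for $\mathcal S^\circ$ and $(L,\alpha)=(d-1,a)$ for $\mathcal S$. Use states $y,r_1,\dots,r_L$ and inputs $u^{(1)},\dots,u^{(L-k+1)}$, with

$$r_i^+=\alpha r_{i-1}+b\,u^{(i)},\qquad y^+=\rho y+\varepsilon_t\beta r_L+\omega_t .$$

Here $r_0=0$, and $u^{(i)}=0$ for $i>L-k+1$. An input entering cell $i$ appears in $r_L$ after $j=L-i+1\ge k$ steps, as Lemma 8 requires.

We have $\|B_t\|=b$. The rows of $A_t$ have disjoint supports, so $\|A_t\|\le a$ whenever $\rho^2+\beta^2\le a^2$.

At any later time, each scalar input affects only one coordinate. So $G_s^d$ is diagonal. Its entries for the cells are at least $b^2$, and they equal $b^2$ in the construction for $\mathcal S^\circ$. When $\beta^2=a^2-\rho^2$, its entry for $y$ is $\sigma^2Y(\rho)$, where

$$Y(\rho)=\kappa(a^2-\rho^2)\sum_{j=k}^L\alpha^{2j-2}\sum_{i=0}^{d-j-1}\rho^{2i}.$$

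Note that $Y(1)=\Delta$. If $Y(\rho)\ge1$, decrease $\beta$ until the entry for $y$ equals $\sigma^2$. The system then belongs to the class for every sign sequence. There are three cases.

- **$\Delta>1$.** By continuity, some $\rho>1$ has $Y(\rho)\ge1$. Take $\omega=(1,0,0,\dots)$. Then $m_t=\rho^{t-1}$, and Lemma 8 gives $e^{\Omega(T)}$.
- **$\Delta=1$.** Take $\rho=1$ and the same $\omega$. Lemma 8 gives $\Omega(T)$.
- **$\frac{15}{16}\le\Delta<1$.** Take $\rho^2=1-e$, where $ge=8(1-\Delta)\le\frac12$. Since $a^2-1<1/g$, we have $a^2-\rho^2\ge(a^2-1)(1+ge)$. For $p\le g$, Bernoulli's inequality gives $\sum_{i<p}\rho^{2i}\ge p(1-ge/2)$. Therefore
$$Y(\rho)\ge\Delta(1+ge)(1-ge/2)\ge\Delta(1+ge/4)=\Delta(3-2\Delta)\ge1 .$$
Take $\omega_t\equiv1$. Then $m_t\to1/(1-\rho)\ge1/e$, and letting $T\to\infty$ in Lemma 8 gives $c(1-\Delta)^{-2}$. ∎

### Step 3: A Delay Line with Few States

Every $d$-step window must contain one complete passage of an input into $y$. Starting one passage every $g$ steps is enough, and this needs far fewer states.

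*Proof of Theorem 3, part 4.* It suffices to treat $\mathcal S^\circ$. Use one scalar input, the coordinate $y$, and $p=\lceil k/g\rceil$ registers. The dimension is $p+1=\lceil d/g\rceil\le n$.

Let $\beta^2=1/\kappa$, and define $\alpha>1$ by $\alpha^{2g}=\kappa/(\kappa-1)$. Then $\alpha\le a$, because $a^{2g}\ge1+g(a^2-1)\ge\kappa/(\kappa-1)$.

For each $i\ge0$, the register $r$ numbered $i\bmod p$ is used twice.

- At step $ig$ it is *loaded*: $r^+=bu$.
- At step $ig+k$ it is *discharged*: $y^+=\sqrt{\alpha^2-\beta^2}\,y+\varepsilon_t\beta r+\omega_t$ and $r^+=bu$.

A register that is not written keeps its value. At steps without a discharge, $y^+=\alpha y+\omega_t$.

If a load and a discharge coincide, then $k=pg$ and they concern the same register. So at most one register is written per step, and $\|B_t\|\le b$. Since $pg\ge k$, no register is written strictly between a load and the corresponding discharge. The discharged value is therefore $bu_{t-k}$, as Lemma 8 requires. The rows of $A_t$ have disjoint supports, so $\|A_t\|\le\alpha\le a$.

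Each input again affects at most one coordinate at any later time, so $G_s^d$ is diagonal. Every register is loaded once per $pg<d$ steps, so its entry is $b^2$. Exactly one pair $(ig,ig+k)$ lies in $[s-d,s)$. Hence the entry for $y$ is $b^2\beta^2\alpha^{2j}=\sigma^2\alpha^{2j}$ for some $0\le j<g$. This lies in $[\sigma^2,b^2]$, because $\kappa/(\kappa-1)\le\kappa$. The system therefore belongs to $\mathcal S^\circ$.

From step $k$ on, the product of $\rho_t^2$ over any $g$ consecutive steps is

$$\alpha^{2g}(1-\beta^2/\alpha^2)>\frac\kappa{\kappa-1}\Big(1-\frac1\kappa\Big)=1 .$$

With $\omega=(1,0,0,\dots)$, the means $m_t$ grow exponentially, and Lemma 8 completes the proof. ∎

## 9. What Remains Open?

- **Intermediate dimensions.** On $\mathcal S^\circ$ with $\kappa\ge2$, Theorem 3 decides competitiveness except when both $d/g\le n\le k$ and $1\le\Delta<\kappa/(\kappa-1)$. For $n<d$, the undecided range is wider on $\mathcal S$ or when $\kappa<2$.
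- **The case $\sigma>b$.** The certificates still work, but our hard systems leave the class. What is the threshold there?
- **Constants.** The constant in Lemma 2 is exponential in $k$, and the one in Lemma 6 comes from compactness. How large is the optimal competitive ratio at $k=k^*$?
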